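# Automated Model Selection by Local Harmony Learning on Weakly Overlapping Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bayesian Ying-Yang (BYY) harmony learning starts with too many Gaussians and is expected to switch off the extra ones as it climbs the harmony function. The existing theory concerns the global maximum, which the learning algorithms are not known to find. We analyze the local maxima and the algorithms. For data from one Gaussian, we prove that the asymptotic harmony function has no local maximum with more than one active component, in any dimension and with proportions, means and covariances all learned. We then consider large samples from mixtures with sufficiently weak overlap. Under a covariance floor, any ascent algorithm that starts from enough random seeds and also makes small random trials finds, with high probability, one Gaussian per actual component and leaves negligible weight on the rest. When the components have a known common covariance, plain gradient learning with deletion of vanishing components suffices, under an explicit separation condition and with polynomially many samples. In that case a second-order variant stops after polynomially many steps.**

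## I. Introduction

The number of components of a Gaussian mixture is usually chosen by fitting one model of each size and comparing the fits with a criterion [1], [2]. BYY harmony learning [3] offers a cheaper route. A single mixture with too many components is trained by ascent on the harmony function, which is the log likelihood minus the entropy of the posterior probabilities. In simulations with gradient and fixed-point algorithms [4], [5], the proportions of the extra components die out during training. This is called automated model selection (AMS).

Ma [6] studied AMS at the global maximum of the asymptotic harmony function. He proved it for components without overlap. For weak overlap he bounded the entropy term at the true parameters and argued informally from there. Baudry [7] studied the same function under the name conditional classification likelihood and proved consistency results for its global maximizers and for penalized criteria built on them.

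However, the algorithms are local and the function is not concave. If two fitted Gaussians could share one cluster in a stable way, AMS would fail whatever the global maximum looks like. To our knowledge, this possibility has not been excluded even for data from a single Gaussian.

More is known about the likelihood. It has bad local maxima [8], whose structure is described in [9] for known spherical covariances. With identity covariances, overparameterized gradient EM converges globally for one actual Gaussian [10] and, using near-optimal weight updates, for well-separated mixtures [11]. Population EM with free weights on the line is treated in [12]. These results recover the density but allow several fitted Gaussians to share a cluster, since duplicating a component does not change the likelihood. The method of [13] removes duplicates by a separate pruning stage based on distances.

In this paper we prove AMS for local learning, in three forms.

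1. For one actual Gaussian, every local maximum of the asymptotic harmony function has a single active component, equal to the true one (Theorem 1).
2. For learned covariances above a floor, sufficiently weak overlap and a large sample, every incorrect mixture above a fixed harmony level can be improved by a small random step. Hence ascent with random trials, started from enough random seeds, performs AMS with high probability (Theorems 2 and 3).
3. For a known common covariance, every incorrect stationary point that covers all clusters is a strict saddle, under a logarithmic, dimension-free separation condition and with high probability for polynomial sample size. Under a stronger explicit separation condition, randomly started gradient learning performs AMS (Theorems 4 and 5).

As in [6], AMS on a mixture means that the extra proportions become negligible. We do not claim that they are exactly zero.

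Section II fixes the notation. Section III treats learned covariances, Section IV treats gradient learning with a known covariance, and Section V concludes.

## II. The Harmony Function and the AMS Property

Let $q(x|\Theta)=\sum_j\alpha_jq(x|m_j,\Sigma_j)$ be a Gaussian mixture on $R^n$ with at most $k$ components. We list only components with $\alpha_j>0$. This loses nothing, since a local maximum remains one when its components of proportion zero are deleted. We write $\alpha_j=e^{\beta_j}/\sum_le^{\beta_l}$ and regard $\Theta=(\beta_j,m_j,\Sigma_j)_j$ as a point of a Euclidean space.

Put $\ell_j(x)=\ln[\alpha_jq(x|m_j,\Sigma_j)]$ and $p_j=p(j|x)=e^{\ell_j}/\sum_le^{\ell_l}$. The harmony at $x$ is

$$h(\ell)=\sum_jp_j\ell_j=\ln\sum_je^{\ell_j}-I,\qquad I=-\sum_jp_j\ln p_j. \tag{1}$$

For every real $c$ it satisfies

$$h(\ell+c\mathbf 1)=h(\ell)+c,\qquad \max_j\ell_j-\ln k\le h(\ell)\le\max_j\ell_j. \tag{2}$$

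Moreover, $h$ extends continuously to all nonzero vectors $(e^{\ell_j})_j$ with nonnegative entries, and zero entries have no effect on it. For a distribution $P$ with finite second moments, define

$$H_P(\Theta)=\int h(\ell(x))\,dP(x). \tag{3}$$

The samples $x_1,\dots,x_N$ are independent draws from the actual mixture $\sum_{i=1}^{k^*}\alpha_i^*N(m_i^*,\Sigma_i^*)$, and $\alpha_{\min}=\min_i\alpha_i^*>0$. When $P$ is their empirical distribution $P_N$, Eq.(3) is the harmony function $J$. When $P$ is the actual mixture, it is the asymptotic harmony function $H$.

We call $\Theta$ **$\eta$-correct** if, after relabeling,

$$|\alpha_i-\alpha_i^*|,\ |m_i-m_i^*|,\ \|\Sigma_i-\Sigma_i^*\|\le\eta\quad(i\le k^*),\qquad\sum_{j>k^*}\alpha_j\le\eta .$$

If $\eta<\alpha_{\min}/2$, discarding the proportions that are at most $\eta$ then leaves exactly $k^*$ components.

Weak overlap will be expressed through the distances between the actual means. For actual component densities $q_i\neq q_l$, the overlap $\int p(i|x)p(l|x)q(x|\Theta^*)dx$ used in [6] lies between a constant multiple of $\int q_iq_l$ and $\int\sqrt{q_iq_l}$. For fixed proportions and covariances, it therefore tends to zero exactly when $|m_i^*-m_l^*|\to\infty$.

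## III. Local Maxima of the Harmony Function with Learned Covariances

### A. The Case of One Actual Gaussian

We multiply the actual and fitted densities by the same Gaussian factor, which leaves the posterior probabilities unchanged. These factors are the ones used in Eldan's stochastic localization [14]. Here they turn local maximality into a statement about the heat equation.

**Theorem 1.** Suppose that $P=N(m^*,\Sigma^*)$. Let $\mathcal C$ be a convex set of $k$-tuples of positive definite matrices that contains $(\Sigma^{*-1},\dots,\Sigma^{*-1})$. If $\Theta$ is a local maximum of $H_P$ among the $k$-component mixtures with $(\Sigma_1^{-1},\dots,\Sigma_k^{-1})\in\mathcal C$, then $k=1$ and $(m_1,\Sigma_1)=(m^*,\Sigma^*)$.

This covers free, diagonal, spherical, common and known covariances, with or without a floor, whenever the model contains $\Sigma^*$.

**Proof:** An invertible affine change of $x$ adds a constant to $H_P$ and acts linearly on inverse covariances. So we may assume that $P$ has the standard normal density $\varphi$. Write $q=q(\cdot|\Theta)$ and

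$$f(x)=\ln\varphi(x)-h(\ell(x)),\qquad D(\Theta)=\int f\varphi=\int\varphi\ln\varphi-H_P(\Theta).$$

Then $\Theta$ is a local minimum of $D$. By Eq.(2), $f$ grows at most quadratically.

For $y\in R^n$ and $t\ge0$, let

$$w(x)=e^{y^Tx-t|x|^2/2},\qquad Z_\varphi=\int w\varphi,\qquad Z_q=\int wq .$$

The density $w\varphi/Z_\varphi$ is that of $N(y/(1+t),I_n/(1+t))$. The density $wq/Z_q$ is a Gaussian mixture with inverse covariances $\Sigma_j^{-1}+tI_n$. Apply the map $x\mapsto\sqrt{1+t}\,(x-y/(1+t))$ to both. The first becomes $\varphi$. The second becomes a mixture $\Theta_{y,t}$ with inverse covariances $(\Sigma_j^{-1}+tI_n)/(1+t)$, and this tuple lies in $\mathcal C$ by convexity. The mixture $\Theta_{y,t}$ is continuous in $(y,t)$, and $\Theta_{0,0}=\Theta$.

The multiplication adds $\ln w-\ln Z_\varphi$ to $\ln\varphi$. By Eq.(2), it adds $\ln w-\ln Z_q$ to $h$. The affine map adds the same constant to both. Hence

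$$D(\Theta_{y,t})=\frac1{Z_\varphi}\int wf\varphi+\ln\frac{Z_q}{Z_\varphi}. \tag{4}$$

Now define $\Phi(y,t)=\int w\,[(f-D(\Theta))\varphi+q-\varphi]\,dx$. According to Eq.(4),

$$\frac{\Phi}{Z_\varphi}=\big[D(\Theta_{y,t})-D(\Theta)\big]+\Big[\frac{Z_q}{Z_\varphi}-1-\ln\frac{Z_q}{Z_\varphi}\Big]. \tag{5}$$

Both brackets are nonnegative on a small cylinder $|y|\le r$, $0\le t\le r$, and $\Phi(0,0)=0$. Since the integrand has Gaussian tails, $\Phi$ is smooth in a neighborhood of the cylinder. It inherits from $w$ the equation

$$\frac{\partial\Phi}{\partial t}+\frac12\sum_{s=1}^n\frac{\partial^2\Phi}{\partial y_s^2}=0 .$$

In the reversed time $r-t$, this is the heat equation, and $\Phi$ attains its minimum at the center of the ball at the final time. The strong maximum principle [15, Sec. 2.3.3] states that such a solution is constant on the cylinder. Thus $\Phi\equiv0$, and the second bracket of Eq.(5) gives $Z_q=Z_\varphi$ there.

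At $t=0$, this says that $q$ and $\varphi$ have the same moment generating function near zero. Hence $q=\varphi$. Distinct Gaussian densities are linearly independent [16] and all $\alpha_j$ are positive, so every component equals $\varphi$.

With the components held at $\varphi$, we have $H_P=\int\varphi\ln\varphi+\sum_j\alpha_j\ln\alpha_j$. For $k\ge2$, this strictly convex function has no local maximum in the interior of the simplex. Therefore $k=1$. **Q. E. D.**

Theorem 1 cannot be obtained from second derivatives alone. To see this, fit two Gaussians with a common learned variance $\nu$ to $X\sim N(0,1)$. Write $\ell_\pm=\pm(\theta x+b)+ux-x^2/(2\nu)$ up to normalization. With $\psi(s)=s\tanh s$, up to a constant,

$$H=E\psi(\theta X+b)-\frac1{2\nu}-\frac{\ln\nu}2-\frac\nu2(\theta^2+u^2)-\ln\cosh(b+\nu\theta u). \tag{6}$$

The restriction to $b=u=0$ attains a maximum, since $E\psi(\theta X)\le\sqrt{2/\pi}\,(1/(2\nu)+\nu\theta^2/2)$. The maximizer has $\theta\ne0$, because the second derivative in $\theta$ equals $1$ at $(\theta,\nu)=(0,1)$. This is the point computed numerically in [7, Example 2.1].

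As $H$ is even in $(b,u)$, this point is stationary and its Hessian is block diagonal. Stationarity and Gaussian integration by parts give $E\psi''(\theta X)=\nu$ and $\nu+\nu^2\theta^2=1$. The $(b,u)$ block is therefore the form $-(\nu\theta b+u)^2$. So this split of one Gaussian has a negative semidefinite Hessian, yet by Theorem 1 it is not a local maximum.

### B. The AMS Property in the Weakly Overlapping Case

In the rest of this section we fix $n$, $k$, the $\alpha_i^*$, the $\Sigma_i^*$, and a floor $\sigma>0$ with $\Sigma_i^*\succeq\sigma^2I_n$. Constants may depend on these, but not on the actual means or on $N$. Let $\mathcal M$ be the set of mixtures with at most $k$ components and all $\Sigma_j\succeq\sigma^2I_n$. On $\mathcal M$ we have $h\le C_0=-\frac n2\ln(2\pi\sigma^2)$.

We call a distribution **$\rho$-regular** if it can be written as $P=\sum_{i=1}^{k^*}\pi_iP_i$ with

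$$|\pi_i-\alpha_i^*|\le\rho,\qquad W_2\big(P_i,N(m_i^*,\Sigma_i^*)\big)\le\rho,\qquad|m_i^*-m_l^*|\ge1/\rho\quad(i\ne l),$$

where $W_2$ is the quadratic Wasserstein distance. If the actual means are at least $1/\rho$ apart, the actual mixture is $\rho$-regular. By the law of large numbers within each class, so is $P_N$ with probability tending to one, uniformly in the means.

**Theorem 2.** For every $L\in R$ and $\delta,\eta>0$, there exist $\rho,\kappa>0$ with the following property. Suppose that $P$ is $\rho$-regular, and that $\Theta\in\mathcal M$ satisfies $H_P(\Theta)\ge-L$ but is not $\eta$-correct. If $\xi$ is uniform on the ball of radius $\delta$ about zero in the parameter space, then

$$\Pr\big[\Theta+\xi\in\mathcal M\ \text{ and }\ H_P(\Theta+\xi)\ge H_P(\Theta)+\kappa\big]\ge\kappa. \tag{7}$$

In particular, a mixture with harmony at least $-L$ that maximizes $H_P$ over its $\delta$-neighborhood in $\mathcal M$ is $\eta$-correct.

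**Proof:** Otherwise, for each $r=1,2,\dots$ there is a counterexample $(m_i^{*r})_i$, $P^r$, $\Theta^r$ with $\rho=\kappa=1/r$. Pass to a subsequence on which the number of components is constant and $\alpha_j^r\to\bar\alpha_j$. We may also assume that each pair $(m_j^r-m_i^{*r},\Sigma_j^r)$ either converges or tends to infinity in norm.

Let $S_i$ be the set of $j$ for which $\bar\alpha_j>0$ and this pair converges, say to $(\bar m_j,\bar\Sigma_j)$. The sets $S_i$ are disjoint because the actual means move apart.

*(i) The limit of the harmony function.* If $\lambda$ is the largest eigenvalue of $\Sigma\succeq\sigma^2I_n$, then

$$q(x|m,\Sigma)\le\sigma^{1-n}\lambda^{-1/2}e^{-|x-m|^2/(2\lambda)}.$$

So for $j\notin S_i$, we have $\ell_j^r(m_i^{*r}+z)\to-\infty$ locally uniformly in $z$. If some $S_i$ were empty, Eq.(2) and $h\le C_0$ would give $H_{P^r}(\Theta^r)\to-\infty$. Thus every $S_i$ is nonempty.

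Consequently $h(\ell^r(m_i^{*r}+z))$ converges locally uniformly to the harmony formed from the limiting components in $S_i$. By Eq.(2), it is bounded in absolute value by a constant multiple of $1+|z|^2$. Convergence in $W_2$ implies weak convergence and uniform integrability of $|z|^2$. Therefore

$$H_{P^r}(\Theta^r)\to G=\sum_i\alpha_i^*\big[\ln a_i+H_i(\bar\Theta_i)\big]. \tag{8}$$

Here $a_i=\sum_{j\in S_i}\bar\alpha_j$, the mixture $\bar\Theta_i$ has parameters $(\bar\alpha_j/a_i,\bar m_j,\bar\Sigma_j)_{j\in S_i}$, and $H_i$ is Eq.(3) for $N(0,\Sigma_i^*)$.

*(ii) The limit is a local maximum.* Write $\xi=(b_j,v_j,E_j)_j$. Let $\mathcal B$ be the set of $\xi$ with $|\xi|\le\delta$ such that $\bar\Sigma_j+E_j\succeq\sigma^2I_n$ for $j\in\bigcup_iS_i$ and $E_j\succeq0$ for the other $j$. This set is convex, contains zero and has nonempty interior. Let $G(\xi)$ be the expression in Eq.(8) after the replacements

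$$\bar\alpha_j\to\frac{\bar\alpha_je^{b_j}}{\sum_l\bar\alpha_le^{b_l}},\qquad\bar m_j\to\bar m_j+v_j,\qquad\bar\Sigma_j\to\bar\Sigma_j+E_j .$$

It is continuous on $\mathcal B$. For $\xi$ in the interior of $\mathcal B$, the sequence $\Theta^r+\xi$ eventually lies in $\mathcal M$ and has the same sets $S_i$. By (i), $H_{P^r}(\Theta^r+\xi)\to G(\xi)$.

If $G(\xi)>G(0)$ held somewhere in $\mathcal B$, it would hold on a nonempty open subset of the interior. By Fatou's lemma, the probability in Eq.(7) would then have a positive lower limit. But it is less than $1/r$. Hence zero maximizes $G$ on $\mathcal B$.

*(iii) Identification of the limit.* Take $b_j=s$ for $j\in S_i$ and all other coordinates zero. The derivative of $G$ at $s=0$ is $\alpha_i^*-a_i$, so $a_i=\alpha_i^*$. In particular, the components outside $\bigcup_iS_i$ have total limiting proportion zero.

Every small admissible change of $\bar\Theta_i$ is produced by some $\xi\in\mathcal B$ that is supported on $S_i$ and leaves all $a_l$ unchanged. So $\bar\Theta_i$ is a local maximum of $H_i$ under the constraints $0\prec\Sigma_j^{-1}\preceq\sigma^{-2}I_n$, which are convex. By Theorem 1, $S_i$ has one element, with limiting parameters $(0,\Sigma_i^*)$. Thus $\Theta^r$ is $\eta$-correct for large $r$, a contradiction. **Q. E. D.**

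### C. Harmony Learning with Random Trials

Fix $\sigma_0\ge\sigma$. Start with $\alpha_j=1/k$, $\Sigma_j=\sigma_0^2I_n$, and means drawn independently from $P_N$. Then alternate two steps.

- **Learning step.** Apply any update that stays in $\mathcal M$ and does not decrease $J$, for example a safeguarded gradient or fixed-point step.
- **Trial step.** Draw a fresh $\xi$ as in Theorem 2. Move to $\Theta+\xi$ if it lies in $\mathcal M$ and has a larger value of $J$.

**Theorem 3.** For every $\delta,\eta>0$, there exist $\rho>0$ and $T<\infty$ such that the following holds whenever $P_N$ is $\rho$-regular. With probability at least $1-k^*e^{-k\alpha_{\min}/4}$ over the initial means, the expected number of trial steps that begin at a mixture which is not $\eta$-correct is at most $T$. For such initial means, almost surely all but finitely many trial steps begin at an $\eta$-correct mixture.

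**Proof:** Let $s^2=\max_i\operatorname{tr}\Sigma_i^*$ and take $\rho\le\min(s,\alpha_{\min}/2)$. Then $\int|x-m_i^*|^2dP_i\le4s^2$. By Markov's inequality, the ball $|x-m_i^*|^2\le8s^2$ has $P_N$-probability at least $\alpha_{\min}/4$. With the stated probability, each such ball receives an initial mean. Eq.(2) then gives

$$J\ge-2\ln k-\tfrac n2\ln(2\pi\sigma_0^2)-12s^2/\sigma_0^2=:-L$$

at the start, and hence at all later times.

Apply Theorem 2 with this $L$, decreasing $\rho$ if necessary. A trial from a mixture that is not $\eta$-correct has conditional expected gain at least $\kappa^2$. The total gain is at most $L+C_0$, so $T=(L+C_0)/\kappa^2$ suffices. **Q. E. D.**

These proofs use only Eq.(2), with the inequalities needed only up to additive constants, the continuity property stated after it, and the last step of Theorem 1. They therefore also apply to the classification likelihood $h=\max_j\ell_j$ and to $h=\ln\sum_je^{\ell_j}-\lambda I$ for every $\lambda>0$.

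For the ordinary likelihood, $\lambda=0$, only the last step of Theorem 1 fails. The rest of that proof shows that, for one actual Gaussian, every local maximum of the asymptotic likelihood has all its components equal to the true one. This extends the one-Gaussian landscape result of [9], as far as local maxima are concerned, to learned proportions and covariances.

## IV. Analysis of Gradient Learning with a Known Covariance

We now suppose that all actual and fitted components have the same known covariance. After a linear change of variables it is $I_n$. Dropping a constant, we have $\ell_j(x)=\ln\alpha_j-|x-m_j|^2/2\le0$ and $\Theta=(\beta_j,m_j)_j$.

Let $\Delta\ge2$ be any finite lower bound on the distances between the actual means, and let $0<\eta<1$. Put

$$K=\frac{k\Delta}{\alpha_{\min}\eta}.$$

We write $\tilde O(\varepsilon)$ for a quantity of norm at most $K^C\varepsilon$, where $C$ is an absolute constant.

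We say that $\Theta$ is **covering** if for each $i$ there is an index $j(i)$ with

$$\ell_{j(i)}(m_i^*)\ge-\Delta^2/32. \tag{9}$$

This implies $|m_{j(i)}-m_i^*|\le\Delta/4$ and $\alpha_{j(i)}\ge e^{-\Delta^2/32}$. It places no restriction on the other components. A point is **$\varepsilon$-stable** for a function if the gradient there has norm at most $\varepsilon$ and the Hessian has no eigenvalue above $\varepsilon$.

### A. Derivatives of the Harmony Function

From $\partial p_j/\partial\ell_l=p_j(\delta_{jl}-p_l)$ we obtain

$$\begin{aligned}U_j&=\frac{\partial h}{\partial\ell_j}=p_j(1+\ell_j-h)=p_j(1+\ln p_j+I),\\V_{jl}&=\frac{\partial U_j}{\partial\ell_l}=\delta_{jl}(U_j+p_j)-p_lU_j-p_jU_l .\end{aligned} \tag{10}$$

Thus $\sum_jU_j=1$, $V\mathbf 1=0$ and $|U_j|\le1+\ln k$. For a direction $\xi=(b_j,v_j)_j$, put $d_j=b_j+v_j^T(x-m_j)$. Then

$$\partial_\xi h=\sum_jU_jd_j-\sum_j\alpha_jb_j, \tag{11}$$

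$$\partial_\xi^2h=d^TVd-\sum_jU_j|v_j|^2-\sum_j\alpha_jb_j^2+\Big(\sum_j\alpha_jb_j\Big)^2. \tag{12}$$

By Eq.(10), each partial derivative of $h$ of order at most three is a polynomial in the $p_l$ and $U_l$. If one of the differentiations is in $\ell_j$, it can be written so that every term contains $p_j$ or $U_j$. Also $|a\ln a-b\ln b|\le|a-b|^{1/2}$ on $[0,1]$, by the Cauchy-Schwarz inequality and $\int_0^1(1+\ln u)^2du=1$. This gives two facts.

- **(F1)** A partial derivative of $h$ of order at most three that involves $\ell_j$ is $\tilde O(\sqrt{p_j})$.
- **(F2)** Replacing $p$ by another probability vector $p'$ changes $U_j$ and $V_{jl}$ by $\tilde O(\|p-p'\|_1^{1/2})$.

Let $z(x)=\min_i|x-m_i^*|$ and $A(x)=z(x)^2+\Delta^2/16$.

**Lemma 1.** At a covering $\Theta$, the first three derivatives of $h(\ell(x))$ along any unit direction are $\tilde O((1+z(x))^3)$.

**Proof:** We have $\ell_{j(i)}(x)\ge2\ell_{j(i)}(m_i^*)-|x-m_i^*|^2$. With $r_j=|x-m_j|$, it follows that

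$$\max_i\ell_{j(i)}(x)\ge-A(x),\qquad p_j\le\alpha_je^{A(x)-r_j^2/2}. \tag{13}$$

Considering separately $r_j^2\le4A$ and $r_j^2>4A$, we see that $\sqrt{p_j}(1+r_j)^3$ is at most an absolute constant times $(1+A)^{3/2}$.

The derivatives of the normalizing term $\ln\sum_le^{\beta_l}$ are bounded. Every other term of the chain rule is a partial derivative of $h$ times at most three factors $d_j$ or $|v_j|^2$ with the same indices. Apply (F1) to the index with the largest $r_j$. **Q. E. D.**

### B. Instability of the Incorrect Stationary Points

The next lemma is a quantitative form of Theorem 1 for a known covariance. Gaussian integration by parts is used in a related way for the likelihood in [9].

**Lemma 2.** Suppose that $P=N(0,I_n)$, that all $|m_j|\le\Delta$, and that $\Theta$ is $\varepsilon$-stable for $H_P$ with $\varepsilon\le1$. Then some component has $1-\alpha_j=\tilde O(\varepsilon^{1/4})$ and $m_j=\tilde O(\varepsilon^{1/4})$.

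**Proof:** Let $X\sim P$. By Eq.(11),

$$EU_j=\alpha_j+\tilde O(\varepsilon),\qquad E[U_jX]=\alpha_jm_j+\tilde O(\varepsilon).$$

Fix a unit vector $v$, and put $c_j=v^Tm_j$ and $\mu=\sum_j\alpha_jc_j^2$. Since $V\mathbf 1=0$, the derivative of $U_j$ in $x$ along $v$ is $(Vc)_j$. Integration by parts gives

$$E[c^TVc]=\sum_jc_jE[U_jv^TX]=\mu+\tilde O(\varepsilon).$$

Let $s=\mu/(1+\mu)$, and choose $b_j=(1-s)c_j$ and $v_j=-sv$. Then $d_j=c_j-sv^Tx$, so $d^TVd=c^TVc$. According to Eq.(12),

$$\partial_\xi^2H_P\ge\mu-s^2-(1-s)^2\mu-\tilde O(\varepsilon)=\frac{\mu^2}{1+\mu}-\tilde O(\varepsilon). \tag{14}$$

Both $|\xi|$ and $\mu$ are $\tilde O(1)$, so stability gives $\mu=\tilde O(\varepsilon^{1/2})$. Taking $v$ parallel to $m_j$, we get $\alpha_j|m_j|^2=\tilde O(\varepsilon^{1/2})$ for every $j$.

Let $q_j$ be the $j$-th component density and $q=\sum_j\alpha_jq_j$. Then $\|q_j-\varphi\|_1\le|m_j|$ by Pinsker's inequality, and

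$$(p_j-\alpha_j)\varphi=p_j(\varphi-q)+\alpha_j(q_j-\varphi).$$

Hence $E|p_j-\alpha_j|\le2\sum_l\alpha_l|m_l|=\tilde O(\varepsilon^{1/4})$. By Eqs.(10) and (12),

$$\frac{\partial^2H_P}{\partial\beta_j^2}=E[U_j+p_j-2p_jU_j]-\alpha_j(1-\alpha_j)=\alpha_j(1-\alpha_j)+\tilde O(\varepsilon^{1/4}).$$

Stability now gives $\alpha_j(1-\alpha_j)=\tilde O(\varepsilon^{1/4})$. Any $j$ with $\alpha_j\ge1/k$ has the required properties. **Q. E. D.**

**Theorem 4.** There are absolute constants $C_1,C_2,C_3$ such that the following holds. Suppose that

$$\Delta^2\ge C_2\ln\frac{2k}{\alpha_{\min}\eta},$$

and put $\zeta=K^{-C_1}$. Among the mixtures with at most $k$ components:

(a) Every covering mixture that is $2\zeta$-stable for $H$ is $\eta$-correct.

(b) With probability at least $1-(nK)^{C_3}/\sqrt N$, every covering mixture that is $\zeta$-stable for $J$ is $\eta$-correct.

**Proof:** Let $\Theta$ be as in (a). Define the disjoint sets $S_i=\{j:|m_j-m_i^*|<\Delta/2\}$, and note that $j(i)\in S_i$. Write $E_i$ for expectation under $N(m_i^*,I_n)$.

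*(i) Decoupling the clusters.* Let $j\notin S_i$ and $R=|m_j-m_i^*|\ge\Delta/2$. Under $E_i$, the difference $\ell_j-\ell_{j(i)}$ is Gaussian. By Eq.(9), its mean is at most $-3R^2/8$ and its variance is at most $9R^2/4$. Since $p_j\le p_j^{1/6}\le e^{(\ell_j-\ell_{j(i)})/6}$, we have

$$E_ip_j\le e^{-R^2/32}. \tag{15}$$

Keeping the sets $S_i$ fixed, define near $\Theta$ the function

$$\tilde H=\sum_i\alpha_i^*E_ih\big((\ell_j)_{j\in S_i}\big)=\sum_i\alpha_i^*\big[\ln a_i+H_i(\Theta_i)\big]. \tag{16}$$

Here $a_i=\sum_{j\in S_i}\alpha_j$, $\Theta_i$ is the normalized mixture on $S_i$, and $H_i$ is Eq.(3) for $N(m_i^*,I_n)$. Eqs.(11) and (12) apply to $\tilde H$ when, under $E_i$, the vector $p$ is replaced by its normalized restriction $p'$ to $S_i$. Note that $\|p-p'\|_1=2\sum_{j\notin S_i}p_j$.

For a unit direction, $d_j$ is a scalar Gaussian under $E_i$, and its $L^4$ norm is at most $2(1+|m_j-m_i^*|)$. We compare the terms of Eqs.(11) and (12) for $H$ and $\tilde H$, using Eq.(15) and the Cauchy-Schwarz inequality.

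- If all indices of a term lie in $S_i$, its expectation changes by $\tilde O(e^{-\Delta^2/256})$, by (F2).
- Otherwise the term is absent from $\tilde H$. Let $R\ge\Delta/2$ be the largest distance from $m_i^*$ to the means involved. By (F1), its expectation is $\tilde O((1+R)^2e^{-R^2/64})=\tilde O(e^{-\Delta^2/512})$.

The terms that involve only $\alpha$ and $b$ are the same for both functions. Therefore $\Theta$ is $\tilde O(\varepsilon)$-stable for $\tilde H$, where $\varepsilon=\zeta+e^{-\Delta^2/512}$.

*(ii) Reduction to Lemma 2.* The derivative of $\tilde H$ under a common shift of the $\beta_j$, $j\in S_i$, is $\alpha_i^*-a_i$. Thus $a_i=\alpha_i^*+\tilde O(\varepsilon)$.

Now take a unit direction supported on $S_i$. Subtract a constant from its entries $b_j$ so that $\sum_{j\in S_i}\alpha_jb_j=0$. This leaves the derivatives of $H_i$ unchanged, and the new direction has norm at most $1+\sqrt k$. Along it, $\sum_l\alpha_l^*\ln a_l$ has first derivative zero and second derivative

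$$(\alpha_i^*-a_i)\sum_{j\in S_i}\frac{\alpha_j}{a_i}b_j^2=\tilde O(\varepsilon).$$

By Eq.(16), $\Theta_i$ is $\tilde O(\varepsilon)$-stable for $H_i$. Provided this tolerance is at most one, Lemma 2 gives an index $j\in S_i$ with

$$\alpha_j=\alpha_i^*+\tilde O(\varepsilon^{1/4}),\qquad m_j=m_i^*+\tilde O(\varepsilon^{1/4}).$$

All remaining components then have total proportion $\tilde O(\varepsilon^{1/4})$.

Choose $C_1$ so that all these errors and tolerances are at most $1/K\le\eta$ whenever $\varepsilon\le2\zeta$. Then choose $C_2$ so that $e^{-\Delta^2/512}\le\zeta$. This proves (a).

*(iii) Finite samples.* We use two published results.

- A parametric class of sets, for which membership can be decided by arithmetic operations, comparisons and exponentials, has VC dimension polynomial in the numbers of parameters and operations [17, Thm. 8.14].
- A separable class of functions with subgraph VC dimension $d$ and envelope $F$ satisfies $E\sup_g|\int g\,d(P_N-P)|\le C\sqrt{d/N}\,\|F\|_{L^2(P)}$, with $C$ absolute [18, Thms. 2.6.7 and 2.14.1].

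For each number of components up to $k$, consider the functions of $x$ in Eqs.(11) and (12), indexed by covering $\Theta$ and unit $\xi$. No logarithm is needed to compute them, because the normalizing term cancels in $\ell_j-h=\sum_lp_l(\ell_j-\ell_l)$. Their VC dimension is thus polynomial in $nk$. By Lemma 1, they have an envelope of norm $\tilde O(n^{3/2})$.

Markov's inequality and a union bound now show that, with the probability stated in (b), the gradients and Hessians of $J$ and $H$ differ in norm by at most $\zeta$ at all covering mixtures. Hence (b) follows from (a). **Q. E. D.**

### C. Convergence from a Random Start

Draw the initial $\beta_j$ uniformly from $[0,1]$. Let each initial $m_j$ be a uniformly chosen sample point plus a uniform vector in the unit ball. All draws are independent. We consider two rules with a step size $\gamma$.

- **Gradient rule.** Repeat $\Theta\leftarrow\Theta+\gamma\nabla J(\Theta)$. After each step, delete, one at a time, the pairs $(\beta_j,m_j)$ whose proportion is below a threshold $\tau>0$. Apart from the deletion, this is batch gradient harmony learning [4] with the covariances held fixed.
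- **Second-order rule.** If $|\nabla J|>\zeta$, take a gradient step. Otherwise, if the Hessian has a unit eigenvector $\xi$ with eigenvalue above $\zeta$, choose its sign so that $\xi^T\nabla J\ge0$ and move by $\gamma\zeta\xi$. If neither case applies, stop.

**Theorem 5.** There are absolute constants $C_4,C_5$ such that the following holds. Suppose that the actual means are at least $\Delta$ apart, where

$$\Delta^2=C_4\Big(\frac{n+\ln k}{\alpha_{\min}}+\ln\frac1\eta\Big).$$

With probability at least $1-(nK)^{C_5}/\sqrt N$ over the sample, there is a sample-dependent $\tau_0>0$ with this property. For each $0<\gamma\le(nK)^{-C_5}$ and $0<\tau\le\tau_0$, with probability at least $1-k^*e^{-k\alpha_{\min}/4}$ over the start:

(a) The gradient rule converges to an $\eta$-correct mixture.

(b) The second-order rule stops at an $\eta$-correct mixture after at most $3(14n+2\ln k)/(\gamma^2\zeta^3)$ steps.

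For the largest allowed $\gamma$, the bound in (b) is polynomial in $n$, $k$, $1/\alpha_{\min}$ and $1/\eta$.

**Proof:** By Chebyshev's inequality, with the stated probability the conclusion of Theorem 4(b) holds together with three further properties:

- each ball of radius $\sqrt{2n}$ about an actual mean contains at least $\alpha_{\min}N/4$ samples;
- the sample average of $z^2$ is at most $2n$;
- the sample average of $(1+z)^3$ is at most an absolute constant times $n^{3/2}$.

Fix such a sample. Put $L=14n+2\ln k$, and let $\Omega$ be the set of mixtures with at most $k$ components and $J>-L$.

*(i) The start lies in $\Omega$.* With probability at least $1-k^*e^{-k\alpha_{\min}/4}$, each actual mean has an initial mean within $\sqrt{2n}+1\le3\sqrt n$. Since initially $\alpha_j\ge1/(ek)$, Eq.(2) gives $h\ge-1-2\ln k-z^2-9n$. Thus $J\ge-L+2$.

*(ii) Every mixture in $\Omega$ is covering.* Suppose that Eq.(9) fails for some $i$. For $|x-m_i^*|^2\le2n$ and every $j$,

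$$\ell_j(x)\le\tfrac12\ell_j(m_i^*)+\tfrac12|x-m_i^*|^2\le-\Delta^2/64+n .$$

As $h\le0$ everywhere, we get $J\le-(\alpha_{\min}/4)(\Delta^2/64-n)<-L$ when $C_4$ is large.

*(iii) Both rules stay in $\Omega$.* By (ii) and Lemma 1, the second and third derivatives of $J$ along unit directions are bounded on $\Omega$ by some $\Lambda=\tilde O(n^{3/2})$. Choose $C_5$ so that $\gamma\Lambda\le1/2$.

Along either kind of step, Taylor's formula shows that $J$ is nondecreasing for as long as the segment remains in $\Omega$. So the segment cannot leave $\Omega$. A gradient step gains at least $\gamma|\nabla J|^2/2$. An eigenvector step gains at least

$$\tfrac12\zeta(\gamma\zeta)^2-\tfrac16\Lambda(\gamma\zeta)^3\ge\tfrac13\gamma^2\zeta^3 .$$

Since $-L<J\le0$, the second-order rule stops within the stated number of steps. It stops at a covering, $\zeta$-stable point, so Theorem 4 proves (b).

For the deletions, put

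$$\tau_0=\min_t\frac{e^{-A(x_t)}}{k\,(1+A(x_t)+\ln k)} .$$

A component with $\alpha_j<\tau_0$ is none of the $j(i)$, because $\tau_0<e^{-\Delta^2/32}$. Let $h'$ be the harmony of the other components before renormalization. By Eqs.(2) and (13), at each sample point,

$$h-h'=p_j(\ell_j-h')\le\alpha_je^{A}(A+\ln k)\le1/k .$$

Renormalization only increases the harmony. All deletions together therefore cost less than one, and by (i) the gradient rule stays in $\Omega$.

*(iv) The gradient rule converges.* After the last deletion, all $\alpha_j\ge\tau$ and $\sum_j\beta_j$ is conserved, so the $\beta_j$ are bounded. The gains are summable, so $\nabla J\to0$. Writing a bar for the sample average, Eq.(11) gives

$$\overline{U_j}-\alpha_j\to0,\qquad\overline{U_jx}-\overline{U_j}\,m_j\to0 .$$

Since $U_j$ is bounded and $\alpha_j\ge\tau$, the means are bounded as well.

The function $J$ is real analytic, and each step from $\Theta$ to $\Theta'$ gains at least $\frac12|\nabla J(\Theta)||\Theta'-\Theta|$, with zero gain only if $\Theta'=\Theta$. A bounded sequence with these properties converges to a single point [19]. This limit is stationary and lies in $\Omega$. If it is not $\eta$-correct, Theorem 4 shows that its Hessian has a positive eigenvalue.

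*(v) Such limits have probability zero.* For each fixed number of components, the map $g(\Theta)=\Theta+\gamma\nabla J(\Theta)$ sends the open set $\Omega$ to itself and has a nonsingular differential. For a $C^1$ map of this kind, preimages of null sets are null. Moreover, the set of points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus above one is null [20].

A deletion is a coordinate projection, and preimages of null sets under it are also null. There are only countably many finite sequences of gradient steps and deletions. So the starts in (i) that lead to an incorrect limit form a null set. The initial distribution has a density, which proves (a). **Q. E. D.**

## V. Conclusions

A Gaussian cluster cannot be shared by several fitted components at a local maximum of the asymptotic harmony function for that cluster. For weakly overlapping mixtures and large samples, this fact yields AMS by local learning from enough random seeds. With learned covariances above a floor, small random trials suffice. With a known common covariance, gradient learning with deletion of vanishing components suffices, and the separation and sample size are bounded explicitly up to absolute constants.

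Two questions remain open for learned covariances. The constants $\rho$ and $\kappa$ of Theorem 2 come from compactness, and we have no explicit bounds for them. That theorem also does not exclude incorrect local maxima so narrow that a step of length $\delta$ escapes them, so we have not proved that the random trials can be omitted.
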